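\documentclass[11pt,reqno]{amsproc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title[Time Step Restriction for Optimal Transport on Lattices]{The Sharp Time Step Restriction for Runge--Kutta Schemes for Optimal Transport on Periodic Lattices with the Arithmetic Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Cui, Dieci and Zhou compute Wasserstein geodesics on graphs by discretizing the geodesic equations with the left-rectangle rule and applying Newton's method. We determine how small the time step $\tau$ must be on a periodic lattice of mesh $h$ with the arithmetic mean, in any dimension. Among step sizes $\tau=o(h)$, the scheme converges uniformly for all smooth positive data if and only if $\tau=O(h^2\log(1/h))$. Otherwise there are smooth positive data for which, along a sequence of meshes, the algebraic system has no roots with nonnegative density and uniformly bounded density and velocity. For a general Runge--Kutta method with $|R(iy)|^2-1\sim\beta y^{2q}$, $\beta\ne0$, the sharp condition is $\tau^{2q-1}=O(h^{2q}\log(1/h))$, whatever the sign of $\beta$. A CFL condition $\tau\le\lambda_0h$, with $\lambda_0$ depending on the data, suffices exactly when $|R(iy)|\equiv1$. This excludes every explicit Runge--Kutta method and includes the trapezoidal rule.
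\end{abstract}

\maketitle

\section{Introduction}

The Benamou--Brenier formula \cite{BB} describes optimal transport (OT) as a problem of least kinetic energy. Its optimality system consists of a continuity equation and a Hamilton--Jacobi equation, with the density prescribed at both ends of the time interval. Maas \cite{Maas}, Mielke \cite{Mielke} and Chow, Huang, Li and Zhou \cite{CHLZ} introduced analogues on graphs, where the optimality system is a boundary value problem for a Hamiltonian ODE. On a lattice graph, this ODE is a spatial discretization of the continuous problem.

Chen, Cui, Dieci and Zhou \cite{CCDZ} discretize the ODE by the left-rectangle rule, remove redundant velocities with a spanning tree, and apply Newton's method. On a fixed graph, assuming positivity of the geodesic and invertibility of a shooting Jacobian, they obtain local quadratic convergence and a time discretization error $O(\tau)$. They propose higher-order integrators, including strong stability preserving (SSP) ones, as a next step, and ask how the invertibility conditions extend. An earlier multiple shooting method \cite{CDZ} rests on similar hypotheses. Neither analysis says how $\tau$ must depend on the mesh $h$ when the lattice is refined.

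Convergence under joint refinement is known for discretizations that remain convex optimization problems; see Lavenant \cite{Lav} and Ishida and Lavenant \cite{IL}. Those results do not apply to the scheme of \cite{CCDZ}, whose solvability is itself in question. For initial value problems with skew-symmetric spatial operators, the relevant quantity is the behavior of the stability function $R$ on the imaginary axis,
\begin{equation}\label{eq:q}
|R(iy)|^2=1+\beta y^{2q}+O(y^{2q+2}),\qquad \beta\neq0.
\end{equation}
Stability requires $\tau\lesssim h^{2q/(2q-1)}$ if $\beta>0$, while an ordinary CFL condition suffices if $\beta<0$; see Deriaz \cite{Der}. The advantage of symmetric schemes for linear boundary value problems is also classical \cite{AMR}. Such linear analyses do not decide whether a nonlinear boundary value scheme has a root.

We answer this question for the periodic lattice with the arithmetic mean, for every consistent Runge--Kutta method and in every dimension. For $\tau=o(h)$, the scheme converges uniformly for all smooth positive data if and only if
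\begin{equation}\label{eq:threshold}
\tau^{2q-1}=O\bigl(h^{2q}\log(1/h)\bigr)
\end{equation}
(Corollary~\ref{cor:iff}). Under \eqref{eq:threshold}, we prove existence, positivity, an error bound and invertibility of the Jacobian (Theorem~\ref{thm:upper}). The same conclusions hold for small $\tau/h$ when $|R(iy)|\equiv1$. If \eqref{eq:threshold} fails, then for a dense set of smooth data and along a sequence of meshes, there are no uniformly bounded roots with nonnegative density, near the geodesic or elsewhere (Theorem~\ref{thm:lower}). Thus the left-rectangle rule needs at least of order $n^2/\log n$ time steps when $h=1/n$. The third-order SSP method and the classical fourth-order method also fail under a CFL condition, although both are linearly stable for the initial value problem.

The lower bound has three ingredients. A discrete form of the Lasry--Lions monotonicity identity \cite{LL} shows that the velocity of any bounded root is close to the true one in mean square. The remaining error is as large as the effect of $\beta$, and we average it out with a dispersive estimate in the spirit of \cite{FLLS}. It follows that the forward or the backward shooting map contracts volume strongly at every bounded root. Random data then miss its image, as in quantitative Sard and prevalence arguments \cite{Yom,HSY}. The upper bound combines Strang's high-order expansions \cite{Str} with an Egorov-type estimate, proved with commutator norms as in Beals \cite{Bea}.

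Section~\ref{sec:scheme} describes the schemes. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:examples} applies them to standard methods. The approximate solutions used in both proofs are constructed in Appendix~\ref{app:strang}.

\section{Runge--Kutta schemes on lattice graphs}\label{sec:scheme}

\subsection{Discrete OT problem on the periodic lattice}

By \emph{smooth data} we mean positive functions $\mu,\nu\in C^\infty(\T^d)$ of integral one, where $\T^d=\mathbb R^d/\mathbb Z^d$. We use the following theorem of Cordero-Erausquin \cite{CE}, which builds on Caffarelli's regularity theory. There is a unique $\psi\in C^\infty(\T^d)$ of mean zero with
\begin{equation}\label{eq:MA}
I+\nabla^2\psi>0,\qquad \mu=\nu(x+\nabla\psi)\det(I+\nabla^2\psi),
\end{equation}
and $x+\nabla\psi$ is the optimal map. The maps $X_t=\mathrm{id}+t\nabla\psi$, $t\in[0,1]$, are diffeomorphisms. Put $\bar\rho(t)=(X_t)_\#\mu$, $\bar S(t,X_t)=\psi+\frac t2|\nabla\psi|^2$ and $\bar v=\nabla\bar S$. These functions are smooth, $\bar\rho>0$, and
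\begin{equation}\label{eq:cont}
\partial_t\bar\rho+\dv(\bar\rho\bar v)=0,\qquad
\partial_t\bar S+\tfrac12|\bar v|^2=0,\qquad \bar v(t,X_t)=\nabla\psi .
\end{equation}

Let $n\ge3$, $h=1/n$, $V=(h\mathbb Z/\mathbb Z)^d$ and $N=n^d$. Nearest neighbors are joined by edges of weight $h^{-2}$. An edge field is a map $z:V\to\mathbb R^d$, where $z_i(x)$ belongs to the edge $(x,x+he_i)$. We use the inner product $\langle f,f'\rangle=N^{-1}\sum_xf(x)\cdot f'(x)$, its norm $\|\cdot\|$, and adjoints ${}^*$. For matrices, $\|\cdot\|$ is the operator norm. The functions of mean zero form the space $\mathbb R^V_0$. Define
\[
T_if(x)=f(x+he_i),\qquad D_i=T_i-I,\qquad D=(D_1,\dots,D_d),
\]
\[
\theta(\rho)_i=\tfrac12(\rho+T_i\rho),\qquad H(z)=\tfrac14\sum_i(I+T_i^{-1})z_i^2 .
\]
The Poincar\'e inequality gives $\|Df\|\ge h\|f\|$ on $\mathbb R_0^V$. With the arithmetic mean $\theta$, the geodesic equations of \cite{CCDZ} read
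\begin{equation}\label{eq:ode}
\dot\rho=h^{-1}D^*(\theta(\rho)v),\qquad \dot S=-H(v),\qquad v=h^{-1}DS,
\end{equation}
where edge fields are multiplied componentwise. We normalize densities to have mean one. The boundary values are $\mu_n=\mu|_V+1-\langle\mu,1\rangle$ and $\nu_n=\nu|_V+1-\langle\nu,1\rangle$.

\subsection{The fully discrete system}

Fix a Runge--Kutta method with real coefficients $\mathsf a_{jk},\mathsf b_j$ and $\sum_j\mathsf b_j=1$. Its stability function is $R(\zeta)=1+\zeta\mathsf b^\top(I-\zeta\mathsf a)^{-1}\mathbf 1$. Define $q$ and $\beta$ by \eqref{eq:q}, and put $q=\infty$ if $|R(iy)|\equiv1$. The method has order at least two exactly when $q\ge2$, and we set $p=\min(q,2)$. For $M$ time steps let
\[
\tau=1/M,\qquad \lambda=\tau/h,\qquad \gamma=\lambda^{2q},\qquad \Lambda=M\gamma=\tau^{2q-1}h^{-2q},
\]
with $\gamma=\Lambda=0$ if $q=\infty$. In all proofs $\lambda\le1$.

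In the variables $u=\tau h^{-2}S$ and $z=Du=\lambda v$, one step for \eqref{eq:ode} contains no parameters. Its stages are
\begin{equation}\label{eq:stages}
z^{(j)}=z-\sum_k\mathsf a_{jk}DH(z^{(k)}),\qquad
\rho^{(j)}=\rho+\sum_k\mathsf a_{jk}D^*\bigl(\theta(\rho^{(k)})z^{(k)}\bigr).
\end{equation}
For $\|z\|_\infty<\kappa$, with $\kappa\in(0,1)$ depending only on $d$ and the method, the contraction principle gives a unique solution with small $z^{(j)}$. For implicit methods we always use this solution. Put $F(z)=\sum_j\mathsf b_jH(z^{(j)})$, and define the matrix $B(z)$ by $B(z)^*\rho=\sum_j\mathsf b_j\theta(\rho^{(j)})z^{(j)}$. The step is
\[
\Phi(\rho,u)=\bigl(P(z)\rho,\ u-F(z)\bigr),\qquad P(z)=I+D^*B(z)^*.
\]
It preserves the mean of $\rho$ and commutes with adding constants to $u$. The discrete problem is
\begin{equation}\label{eq:scheme}
(\rho^{m+1},u^{m+1})=\Phi(\rho^m,u^m)\quad(0\le m<M),\qquad \rho^0=\mu_n,\quad\rho^M=\nu_n .
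\end{equation}
The velocities on a spanning tree are linear coordinates for $u$ modulo constants. In these coordinates, with one density eliminated by mass conservation, \eqref{eq:scheme} is a square system, which we call the \emph{reduced system}. For explicit Euler it is the left-rectangle system of \cite{CCDZ}.

\begin{definition}
A solution of \eqref{eq:scheme} is \emph{$L$-bounded} if $0\le\rho^m\le L$ and $\|v^m\|_\infty\le L$ for all $m$, where $v^m=\lambda^{-1}Du^m$.
\end{definition}

\subsection{Structure of one step}

Write perturbations of $(\rho,u)$ as $(\xi,\tau\chi)$. The derivative of $\Phi$ acts on $(\xi,\chi)$ by
\begin{equation}\label{eq:J}
J=\begin{pmatrix}P(z)&\tau D^*\Theta D\\0&Q(z)\end{pmatrix},\qquad
Q(z)=I-F'(z)D,\qquad \Theta=\partial_z\bigl(B(z)^*\rho\bigr).
\end{equation}
We decrease $\kappa$ so that $\|P-I\|,\|Q-I\|\le\frac12$. Since the set $\{\|Du\|_\infty<\kappa\}$ is convex, $\Phi$ is a diffeomorphism from this set onto its image.

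A \emph{local series} is a translation invariant power series in $z$, with values in functions or matrices, that has the following property. Its terms of degree $j$ in the entry or row at $x$ involve only sites within $C(j+1)$ steps of $x$, and their coefficients are independent of $n$ and have absolute sum at most $C^{j+1}$. This class is closed under products, adjoints and differentiation. Iterating \eqref{eq:stages} with a scalar majorant shows that $F,B,P,Q$ are local series. Their lowest terms are
\begin{equation}\label{eq:lowest}
F=H+O(z^3),\qquad B=H'(z)+O(z^2),\qquad \Theta=\diag\theta(\rho)+O(\rho z).
\end{equation}
A direct calculation gives
\begin{equation}\label{eq:K}
H'(z)D=K(z)+\tfrac12\diag(D^*z),\qquad K(z)=\tfrac12\sum_i(z_iT_i-T_i^{-1}z_i)=-K(z)^*,
\end{equation}
where $z_i$ acts by multiplication. If $z=c$ is constant, then all stages $z^{(j)}$ equal $c$. The density equation and the linearized potential equation then both have generator $-K(c)$, so
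\begin{equation}\label{eq:const}
P(c)=Q(c)=R(-K(c)).
\end{equation}

The next lemma is proved in Appendix~\ref{app:strang}.

\begin{lemma}[Approximate solutions]\label{lem:strang}
Fix smooth data and $r\ge1$. For small $\lambda$ and large $n$, there are smooth functions $\tilde\rho,\tilde S$ on $[0,1]\times\T^d$ that differ from $\bar\rho,\bar S$ by $O(h^2+\tau^p)$ in every $C^k$ norm and have the following property. The grid functions $\tilde\rho^m=\tilde\rho(m\tau)$ and $\tilde u^m=\tau h^{-2}\tilde S(m\tau)$ satisfy $\tilde\rho^0=\mu_n$, $\tilde\rho^M=\nu_n$ and
\[
\Phi(\tilde\rho^m,\tilde u^m)-(\tilde\rho^{m+1},\tilde u^{m+1})=(\tau f_1^m,\tau^2f_2^m),\qquad
\|f^m\|_\infty\le Ch^r,\quad f_1^m\in\mathbb R_0^V.
\]
\end{lemma}

A family of operators $\sum_{e\in\mathbb Z^d}f_e(x)T^e$, with scalar or $d\times d$ coefficients, is called \emph{regular} if $\sum_e(1+|e|)^k\|f_e\|_{C^k(\T^d)}$ is uniformly bounded for each $k$. We write $\cO(s)$ for $s$ times a regular operator. Products and adjoints of regular operators are regular, and their commutators with $T_i$ are $\cO(h)$.

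\begin{lemma}\label{lem:freeze}
Let $\tilde z=D\tilde u^m$, $\tilde K=K(\tilde z)$ and $Z=R(-\tilde K)$. For small $\lambda$ and large $n$, we have $\tilde K=\cO(\lambda)$, $\diag(D^*\tilde z)=\cO(\tau)$ and
\begin{gather*}
P(\tilde z)=Z+\tfrac12\diag(D^*\tilde z)+\cO(\lambda\tau),\qquad
Q(\tilde z)=Z-\tfrac12\diag(D^*\tilde z)+\cO(\lambda\tau),\\
Z=I-\tilde K+\cO(\lambda^2),\qquad Z^*Z=ZZ^*=I+\beta(-\tilde K^2)^q+\cO(\lambda\gamma).
\end{gather*}
If $q=\infty$, the last expression is replaced by $I$. Moreover, $\|Z^{\pm1}\|\le e^{C_*\gamma}$ with $C_*$ independent of $r$.
\end{lemma}

\begin{proof}
The field $\tilde z/\lambda$ is bounded in every $C^k$. Hence a matrix local series that starts in degree $j$ is $\cO(\lambda^j)$ at $\tilde z$. The required smallness of $\lambda$ does not depend on $k$, because $k$ derivatives fall on at most $k$ factors of a monomial. If the series also vanishes on constant fields, subtract from row $x$ its value at the constant field $\tilde z(x)$. Each term then contains a factor $\tilde z(x+he)-\tilde z(x)$, so the series is $\cO(\lambda^jh)$. By \eqref{eq:lowest}--\eqref{eq:const}, this applies with $j=2$ to the remainders for $P$ and $Q$. The other claims follow from the Taylor series of $R$, since $\tilde K$ is skew-symmetric and $\|\tilde K\|\le d\lambda(1+\|\bar v\|_\infty)$ for large $n$.
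\end{proof}

\section{Nonexistence of bounded solutions above the threshold}\label{sec:lower}

Let $g:\mathbb N\to[1,\infty)$ be nondecreasing with $g(n)/\log n\to\infty$. Given smooth data $\mu_*,\nu_*$, put
\begin{equation}\label{eq:random}
\mu=\mu_*+\epsilon_0\sum_ke^{-g(|k|_\infty)}\bigl(a_k\cos2\pi k\cdot x+a_k'\sin2\pi k\cdot x\bigr),
\end{equation}
where $k$ runs over $\mathbb Z^d\setminus\{0\}$ modulo sign. Define $\nu$ from $\nu_*$ in the same way. All coefficients in the two series are independent and uniform on $[-1,1]$. The series converge in $C^\infty$, and we take $\epsilon_0\in(0,1)$ so small that $\mu$ and $\nu$ are always positive.

\begin{theorem}\label{thm:lower}
Let $q<\infty$. Almost every pair \eqref{eq:random} has the following property. For every $L$ there are $\lambda_0,C_0,n_0>0$ such that \eqref{eq:scheme} has no $L$-bounded solution whenever
\[
n\ge n_0,\qquad \tau\le\lambda_0h,\qquad \Lambda\ge C_0\,g(n).
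\]
\end{theorem}

To prove this we shoot in the direction in which the method is dissipative. For $u\in\mathbb R_0^V$, let $\Sigma(u)$ be the density component of
\[
\Phi^M(\mu_n,u)\quad\text{if }\beta<0,\qquad\qquad \Phi^{-M}(\nu_n,u)\quad\text{if }\beta>0 .
\]
The domain of $\Sigma$ is the open set of $u$ for which all $M+1$ states satisfy $\|z\|_\infty<\kappa$. Its values lie in $1+\mathbb R_0^V$. If $\lambda L<\kappa$, an $L$-bounded solution gives a point that $\Sigma$ maps to the other boundary value.

We call smooth data \emph{nondegenerate} if each $\partial_i\psi$ is nonzero almost everywhere.

\begin{proposition}[Volume contraction]\label{prop:det}
Let $q<\infty$, and fix nondegenerate smooth data and $L$. There are $c,\lambda_0,C_0,n_0>0$ such that, if $n\ge n_0$, $\lambda\le\lambda_0$ and $\Lambda\ge C_0\log n$, then
\[
|\det\Sigma'|\le e^{-cN\Lambda}
\]
at every $L$-bounded solution.
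\end{proposition}

In the next two subsections, constants may depend on the data, the method and $L$. We take $\lambda$ small, $n$ large and $\Lambda\ge1$. Then $\tau\le\gamma$, and $M\le n^2$ because $\Lambda\le M\lambda^2=n^2/M$. We use Lemma~\ref{lem:strang} with $r=1$ and put $w^m=z^m-\tilde z^m$.

\subsection{The velocity of a bounded solution}

\begin{lemma}\label{lem:velocity}
Every $L$-bounded solution satisfies $\sum_{m<M}\|w^m\|^2\le CM\gamma^2$.
\end{lemma}

\begin{proof}
Put $\xi^m=\rho^m-\tilde\rho^m$ and $\phi^m=u^m-\tilde u^m$, and drop the index $m$. Let
\[
\xi'=P(z)\rho-P(\tilde z)\tilde\rho,\qquad \phi'=\phi-F(z)+F(\tilde z).
\]
Since $P^*=I+BD$ and $D\phi=w$, we have the exact identity
\begin{equation}\label{eq:LL}
\langle\xi',\phi'\rangle-\langle\xi,\phi\rangle=\langle\rho,\Psi(z,\tilde z)\rangle+\langle\tilde\rho,\Psi(\tilde z,z)\rangle,
\end{equation}
where $\Psi(z,\tilde z)=B(z)(z-\tilde z)-P(z)^*(F(z)-F(\tilde z))$.

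Expand $\Psi(z,\tilde z)$ and $\Psi(\tilde z,z)$ in $(\tilde z,w)$. Both vanish at $w=0$. By \eqref{eq:lowest}, both start with the quadratic term $H(w)$. Their parts linear in $w$ are $\Xi(\tilde z)w$ and $-\Xi(\tilde z)w$, where $\Xi=B-P^*F'$. Every other monomial has degree at least three and contains at least two factors $w$. Set
\[
w^\sharp(x)=\sum_{e\in\mathbb Z^d}2^{-|e|}|w(x+he)|,
\]
so that $\|w^\sharp\|\le C\|w\|$. As $\|\tilde z\|_\infty+\|w\|_\infty\le C\lambda$, the other monomials sum to at most $C\lambda(w^\sharp)^2$ in absolute value.

To estimate $\Xi(\tilde z)w$ at $x$, replace $\tilde z$ by the constant field $c=\tilde z(x)$. The error is at most $C\tau w^\sharp(x)$. Now $\Xi D=P^*Q-I$, so \eqref{eq:const} gives
\[
\Xi(c)w=\bigl(R(K(c))R(-K(c))-I\bigr)\phi .
\]
This is a power series in $K(c)$ starting in degree $2q$, and $K(c)\phi=H'(c)w$. Its value at $x$ is therefore bounded by $C\gamma w^\sharp(x)$.

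Since $0\le\rho\le L$ and $\tilde\rho$ is bounded above and away from zero, the right side of \eqref{eq:LL} is at least $(c_1-C\lambda)\|w\|^2-C\gamma\|w\|$ for some $c_1>0$. Moreover,
\[
\langle\xi^{m+1},\phi^{m+1}\rangle-\langle\xi',\phi'\rangle=\tau\langle f_1^m,\phi'\rangle+\tau^2\langle\xi^{m+1},f^m_2\rangle .
\]
This is bounded by $C\tau\|w\|+C\tau^2$, by the Poincar\'e inequality and $\|D\phi'\|\le C\|w\|$. Young's inequality now gives
\[
\langle\xi^{m+1},\phi^{m+1}\rangle-\langle\xi^m,\phi^m\rangle\ge\tfrac{c_1}2\|w^m\|^2-C\gamma^2 .
\]
Sum over $m$ and use $\xi^0=\xi^M=0$.
\end{proof}

\subsection{The determinant of the shooting map}

For $N\times N$ matrices we use the normalized norms $\|X\|_1=N^{-1}\operatorname{tr}|X|$ and $\|X\|_2=(N^{-1}\operatorname{tr}X^*X)^{1/2}$. They satisfy $\|XY\|_1\le\|X\|_2\|Y\|_2$ and $\|X\|_1\le\|X\|_2\le\|X\|$.

\begin{proof}[Proof of Proposition~\ref{prop:det}]
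\emph{Step 1: freezing the coefficients.}
Fix $\varepsilon\in(0,1)$. Constants $C_\varepsilon$ and the lower bound on $n$ may depend on $\varepsilon$; other constants do not. By nondegeneracy and \eqref{eq:cont}, there is $\delta\in(0,1)$ such that $\{x:\min_i|\bar v_i(t,x)|\le2\delta\}$ has measure at most $\varepsilon^2$ for every $t$. Put
\[
b=\lceil(\varepsilon^4\delta\lambda)^{-1}\rceil,\qquad \ell=\lfloor\sqrt n\rfloor,\qquad \eta=\lambda+n^{-1/4}+\Lambda^{-1}.
\]
Then $b\lambda\le C_\varepsilon$ and $b\tau\le C_\varepsilon h$. Divide the time steps into blocks of length $b$, with fewer than $b$ steps left over. Divide $V$ into cubes of $\ell^d$ vertices, with a fraction at most $d\ell/n$ left over.

Fix a block starting at time $t$. Regard each cube as a discrete torus, and give it the constant velocity $c$ equal to $\bar v(t,\cdot)$ at one of its corners. Let $K_0$ be the direct sum of the operators $K(c)$ on these tori, extended by zero to the leftover vertices. The rows of $\lambda^{-1}K(\tilde z^m)$ and $K_0$ differ by $O(\ell h+b\tau)$, apart from a fraction $O(n^{-1/2})$ of boundary and leftover rows. Thus, for $m$ in the block,
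\begin{equation}\label{eq:K0}
\|\lambda^{-1}K(\tilde z^m)-K_0\|_2\le Cn^{-1/4}.
\end{equation}

Put $\Gamma=(-K_0^2)^q\ge0$. There is $c_0>0$, independent of $\varepsilon$ and the block, such that
\begin{equation}\label{eq:Gamma}
\text{at most $N/4$ eigenvalues of $\Gamma$ are smaller than $c_0$.}
\end{equation}
Indeed, the eigenvalues on a cube are $(\sum_ic_i\sin\zeta_i)^{2q}$, where $\zeta$ runs over its Fourier frequencies. For a fixed small $\delta_0$, the cubes whose first velocity component has modulus at least $\delta_0$ contain at least $7N/8$ vertices. On each of them, the proportion of $\zeta$ with $|\sum_ic_i\sin\zeta_i|\le s\delta_0$ is at most $C\sqrt s+C/\ell$. Taking $s$ small proves \eqref{eq:Gamma}.

\emph{Step 2: the product over a block.}
If $\beta<0$, let $Y_0,\dots,Y_{b-1}$ be the matrices $P(z^m)$ of the block in increasing order of $m$, and put $U_j=e^{-j\lambda K_0}$. If $\beta>0$, take their inverses in decreasing order of $m$, and put $U_j=e^{j\lambda K_0}$. Let $w_j$ be the field $w^m$ corresponding to $Y_j$. Everything in Steps 2 and 3 also holds with $Q$ in place of $P$.

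We have $\|Y_j-I\|\le C\lambda$, and
\begin{gather}
\|Y_j-U_1\|_2\le C(\|w_j\|+\lambda\eta),\label{eq:Y1}\\
\bigl\|Y_j^*Y_j-I+|\beta|\gamma\Gamma\mp\diag(D^*w_j)\bigr\|_2\le C\eta(\gamma+\|w_j\|),\label{eq:Y2}
\end{gather}
with a sign independent of $j$. To see this, note that $P$ and $P^*P$ are local series, and that the linear part of $P^*P$ is $\diag(D^*z)$. Hence
\[
\|P(z)-P(\tilde z)\|_2\le C\|w\|,\qquad
\|(P^*P)(z)-(P^*P)(\tilde z)-\diag(D^*w)\|_2\le C\lambda\|w\|.
\]
At $\tilde z$, apply Lemma~\ref{lem:freeze}, \eqref{eq:K0} and $\tau=\gamma/\Lambda$. For $Q$, only the sign of the linear part of $Q^*Q$ is different. For the inverses, use $(Y^{-1})^*Y^{-1}-I=-(Y^{-1})^*(Y^*Y-I)Y^{-1}$.

Let $A_j=Y_{j-1}\cdots Y_0$ and $\sigma=\gamma+(b^{-1}\sum_j\|w_j\|^2)^{1/2}$. All partial products and their inverses have norm at most $C_\varepsilon$. By \eqref{eq:Y1}, $\|A_j-U_j\|_2\le C_\varepsilon(b\sigma+\eta)$. By \eqref{eq:Y2}, $\sum_j\|Y_j^*Y_j-I\|_2\le Cb\sigma$. In the identity
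\[
A_b^*A_b-I=\sum_{j<b}A_j^*(Y_j^*Y_j-I)A_j,
\]
replace $A_j$ by $U_j$ and then use \eqref{eq:Y2}. Since $\Gamma$ commutes with $U_j$, we obtain
\begin{equation}\label{eq:block}
\Bigl\|A_b^*A_b-I+|\beta|b\gamma\Gamma\mp\sum_{j<b}U_j^*\diag(D^*w_j)U_j\Bigr\|_1\le C_\varepsilon b\sigma(b\sigma+\eta).
\end{equation}

\emph{Step 3: dispersion.}
The triangle inequality bounds the sum in \eqref{eq:block} by $Cb\sigma$, which could exceed the damping term $|\beta|b\gamma\Gamma$. We claim that in fact
\begin{equation}\label{eq:disp}
\Bigl\|\sum_{j<b}U_j^*\diag(D^*w_j)U_j\Bigr\|_1\le C\varepsilon b\sigma .
\end{equation}
Call a cube good if $\min_i|c_i|\ge\delta$. On each good cube, let $f_j$ be $D^*w_j$ computed periodically in that cube, and let $f_j=0$ elsewhere. The functions $f_j$ and $D^*w_j$ differ on at most $2\varepsilon^2N$ vertices. By the Cauchy--Schwarz inequality, replacing $D^*w_j$ by $f_j$ changes the left side of \eqref{eq:disp} by at most $C\varepsilon b\sigma$. Next,
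\begin{equation}\label{eq:TT}
\Bigl\|\sum_jU_j^*\diag(f_j)U_j\Bigr\|_2^2=\sum_{j,k}\langle f_j,\Pi_{j-k}f_k\rangle,\qquad \Pi_j(x,y)=U_j(x,y)^2 .
\end{equation}
On a cube, $\Pi_j$ is a convolution. Its multiplier at frequency $\alpha$ is
\[
\ell^{-d}\sum_\zeta\exp\Bigl(\pm\mathrm ij\lambda\sum_ic_i\bigl(\sin(\zeta_i+\alpha_i)-\sin\zeta_i\bigr)\Bigr)
=\prod_i\mathsf J_0\bigl(2j\lambda c_i\sin\tfrac{\alpha_i}2\bigr)+O(C_\varepsilon/\ell).
\]
Here we compared a Riemann sum with its integral, and $\mathsf J_0$ is the Bessel function, which satisfies $|\mathsf J_0(y)|\le\min(1,|y|^{-1/2})$. The multiplier of $D_i^*$ has modulus $2|\sin(\alpha_i/2)|$. On good cubes, therefore,
\[
\|\Pi_jD^*\|\le C\min\bigl(1,(|j|\lambda\delta)^{-1/2}\bigr)+C_\varepsilon/\ell .
\]
The sum of these bounds over $|j|<b$ is at most
\[
C+Cb(b\lambda\delta)^{-1/2}+C_\varepsilon b/\ell\le C\varepsilon^2b.
\]
So \eqref{eq:TT} is at most $C\varepsilon^2b\sum_j\|w_j\|^2\le C\varepsilon^2b^2\sigma^2$, which proves \eqref{eq:disp}.

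\emph{Step 4: summation.}
For a $2N\times2N$ matrix $X$, let $\pi(X)$ be the product of its $N-1$ largest singular values. This is the norm of an exterior power of $X$, so it is submultiplicative. Let $A_P$ and $A_Q$ be the matrices $A_b$ for $P$ and $Q$. By \eqref{eq:Gamma}, the $N-1$ smallest eigenvalues of $\Gamma\oplus\Gamma$ have sum at least $c_0N/4$. We use $\log s\le(s^2-1)/2$, Ky Fan's inequality for sums of eigenvalues, \eqref{eq:block} and \eqref{eq:disp} to obtain
\begin{equation}\label{eq:pi}
N^{-1}\log\pi(A_P\oplus A_Q)\le-\tfrac18|\beta|c_0b\gamma+C\varepsilon b\sigma+C_\varepsilon b\sigma(b\sigma+\eta).
\end{equation}
The corresponding product of the matrices \eqref{eq:J}, or of their inverses, equals $(A_P\oplus A_Q)(I+E)$ with $\|E\|\le C_\varepsilon b\tau$. The factors $I+E$ of all blocks and the leftover steps together add at most $C_\varepsilon N$ to $\log\pi$.

By Lemma~\ref{lem:velocity}, the sums over all blocks satisfy
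\[
\sum b\sigma^2\le CM\gamma^2,\qquad \sum b\sigma\le C\Lambda,\qquad \sum b^2\sigma^2\le Cb\gamma\Lambda\le C_\varepsilon\lambda\Lambda,
\]
while $\sum b\gamma\ge\Lambda/2$. Finally, $\tau\Sigma'$ is the upper right block of the product over all steps, restricted to the $(N-1)$-dimensional space $\mathbb R_0^V$. Its determinant is bounded by $\pi$ of that product. Summing \eqref{eq:pi} gives
\[
N^{-1}\log|\det\Sigma'|\le\log M+C_\varepsilon+\Lambda\bigl(-\tfrac1{16}|\beta|c_0+C\varepsilon+C_\varepsilon\eta\bigr).
\]
Recall that $M\le n^2$. Choose $\varepsilon$ small, then $\lambda_0$ small, and then $n_0$ and $C_0$ large.
\end{proof}

\subsection{Random data}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that the data \eqref{eq:random} are almost surely nondegenerate. Fix $\nu$. The derivative of the map $\psi\mapsto\mu$ in \eqref{eq:MA} is
\[
\phi\mapsto\dv\bigl(\mu(I+\nabla^2\psi)^{-1}\nabla\phi\bigr).
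\]
This is an isomorphism between the mean zero subspaces of $C^{2,1/2}$ and $C^{0,1/2}$. By the inverse function theorem and uniqueness, $\partial_i\psi(x)$ is a $C^1$ function of $\mu$ for fixed $i$ and $x$. Its derivative is nonzero in some smooth direction, since a smooth $\phi$ can have $\partial_i\phi(x)\ne0$. Hence, at every $\mu$, its partial derivative with respect to at least one coefficient in \eqref{eq:random} is nonzero. A function of one variable has only countably many zeros at which its derivative is nonzero. Conditioning on the other coefficients and taking a countable union, we find that $\partial_i\psi(x)=0$ has probability zero. Fubini's theorem in $x$ gives nondegeneracy almost surely.

Suppose $\beta<0$; otherwise exchange the roles of $\mu_n$ and $\nu_n$ below. Let $\mathcal A_{n,M}$ be the event that some $u$ satisfies
\[
\Sigma(u)=\nu_n,\qquad |\det\Sigma'(u)|\le e^{-2Ng(n)}.
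\]
Condition on $\mu$, which fixes $\Sigma$. The domain of $\Sigma$ lies in the ball of radius $dn$ in $\mathbb R_0^V$. By the area formula, the values of $\nu_n$ for which $\mathcal A_{n,M}$ occurs form a set of volume at most $(2dn)^Ne^{-2Ng(n)}$.

Among the sines and cosines in \eqref{eq:random} with $|k|_\infty\le n$, there are $N-1$ whose restrictions to $V$ form an orthogonal basis of $\mathbb R_0^V$, each of norm at least $1/\sqrt2$. Condition also on the coefficients of all the others. Then $\nu_n$ is uniform on a box whose sides are at least $\epsilon_0e^{-g(n)}$. Therefore
\[
\mathbb P(\mathcal A_{n,M})\le\bigl(2dn\,\epsilon_0^{-1}e^{-g(n)}\bigr)^N .
\]
This is summable over $n$ and $M\le n^2$. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur.

Fix nondegenerate data with this property, and fix $L$. Take $\lambda_0$ small and $C_0,n_0$ large. Under the conditions of the theorem we have $M\le n^2$, and by Proposition~\ref{prop:det} an $L$-bounded solution would imply $\mathcal A_{n,M}$. So none exists.
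\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns exact roots. Lemma~\ref{lem:strang} still provides bounded positive vectors with residual $O(h^r)$ for every $r$. A stopping test based on the residual can therefore succeed when no bounded root exists. For nondegenerate data that do admit a bounded root, Proposition~\ref{prop:det} shows that $\Sigma'$ has a singular value at most $e^{-c\Lambda}$ there.
\end{remark}

\section{Convergence up to the threshold}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $1\le q\le\infty$, and fix smooth data and $C_1>0$. There are $\lambda_0,n_0,C>0$ such that, whenever
\[
n\ge n_0,\qquad\tau\le\lambda_0h,\qquad\Lambda\le C_1\log n,
\]
the system \eqref{eq:scheme} has a solution with positive density and
\[
|\rho^m(x)-\bar\rho(m\tau,x)|+|v_i^m(x)-\bar v_i(m\tau,x+\tfrac h2e_i)|\le C(h^2+\tau^p)
\]
for all $m,x,i$. The Jacobian of the reduced system is invertible at this solution, for every spanning tree. In particular, Newton's method converges to it locally quadratically.
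\end{theorem}

\subsection{Invertibility of the linearized problem}

Let $J_m$, $P_m$, $Q_m$, $\Theta_m$ be the matrices in \eqref{eq:J}, evaluated at the approximate solution of Lemma~\ref{lem:strang}.

\begin{proposition}\label{prop:linear}
Fix smooth data and $C_1$. There is an integer $a\ge1$, independent of $r$, with the following property. For small $\lambda$ and large $n$ (depending on $r$) and $\Lambda\le C_1\log n$, the problem
\[
y^{m+1}=J_my^m+\tau f^m,\qquad y^m=(\xi^m,\chi^m),\qquad \xi^0=\xi^M=0,\quad\chi^0\in\mathbb R_0^V,
\]
has a unique solution for every $f$ whose first components have mean zero. It satisfies $\max_m\|y^m\|_\infty\le n^a\max_m\|f^m\|_\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: passage to edge fields.}
Write $F'=(F'_1,\dots,F'_d)$, and similarly for $B$ and $H'$. Define operators on edge fields by
\[
\hat Q_{ik}=\delta_{ik}Q-[T_i,F_k'],\qquad (\hat P^*)_{ik}=\delta_{ik}P^*+[T_i,B_k].
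\]
Then $DQ=\hat QD$ and $PD^*=D^*\hat P$. Define a regular operator $W$ by
\[
\tau W_{ik}=-\tfrac12\delta_{ik}\diag(D^*\tilde z)-[T_i,H_k'(\tilde z)].
\]
By \eqref{eq:lowest} and Lemma~\ref{lem:freeze},
\begin{equation}\label{eq:hat}
\hat Q=Z+\tau W+\cO(\lambda\tau),\qquad \hat P=Z-\tau W^*+\cO(\lambda\tau),
\end{equation}
where $Z$ acts componentwise. Let $\mathcal J$ be the upper right block of $J_{M-1}\cdots J_0$, and let $\mathcal P=P_{M-1}\cdots P_0$. Then
\begin{equation}\label{eq:shoot}
\mathcal P^{-1}\mathcal J=\tau\sum_{m<M}D^*\bigl(\hat P_0^{-1}\cdots\hat P_m^{-1}\,\Theta_m\,\hat Q_{m-1}\cdots\hat Q_0\bigr)D .
\end{equation}
The products on either side of $\Theta_m$ can grow like a power of $n$. We show that the operator in parentheses is nevertheless uniformly coercive.

\emph{Step 2: commutator norms.}
Let $U$ range over the $2d$ unitaries $T_i$ and $e^{2\pi\mathrm ix_i}$. For an operator $Y$ on complex edge fields, put $Y^U=UYU^{-1}$ and $\delta_UY=(Y^U-Y)/h$. The unitaries commute up to scalars, so the maps $\delta_U$ commute. Define
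\[
|Y|_k=\sum_{|\alpha|\le k}\|\delta^\alpha Y\|,\qquad\alpha\in\mathbb N_0^{2d}.
\]
The rule $\delta_U(XY)=(\delta_UX)Y^U+X\delta_UY$ gives $|XY|_k\le C_k|X|_k|Y|_k$. The maps $\delta_U$ preserve regularity. Hence regular operators are bounded in all these norms, and so are their inverses when those are bounded in operator norm. For a regular operator $X$ with scalar coefficients,
\begin{equation}\label{eq:comm}
|[X,Y]|_k\le C_kh|Y|_{k+1}.
\end{equation}
Indeed, Fourier expansion writes $X$ as a sum of the unitaries $E=e^{2\pi\mathrm ij\cdot x}T^e$ with rapidly decreasing coefficients. We have $[E,Y]=(Y^E-Y)E$, where $|Y^E-Y|_k\le h(|j|_1+|e|_1)|Y|_{k+1}$ by telescoping, and $|E|_k$ grows polynomially in $(j,e)$.

Put $\mathcal CY=Z^{-1}YZ$, and write $Z=|Z|\mathsf O$ with $|Z|=(ZZ^*)^{1/2}$ and $\mathsf O$ orthogonal. Then
\begin{equation}\label{eq:C1}
\|\mathcal CY\|\le e^{2C_*\gamma}\|Y\|,\qquad \|\mathcal CY-\mathsf O^*Y\mathsf O\|\le Ch\gamma|Y|_1 .
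\end{equation}
For the second bound, the binomial series gives $\|[Y,|Z|]\|\le C\|[Y,ZZ^*]\|$, and \eqref{eq:comm} applies because $ZZ^*=I+\cO(\gamma)$. Also, from $\mathcal CY=Y+Z^{-1}[Y,Z]$,
\[
\delta_U\mathcal CY-\mathcal C\delta_UY=\delta_U(Z^{-1})[Y^U,Z^U]+Z^{-1}[Y^U,\delta_UZ].
\]
Since $Z=I+\cO(\lambda)$, \eqref{eq:comm} bounds the right side in $|\cdot|_{k-1}$ by $C_k\lambda h|Y|_k$. Moving the factors of $\delta^\alpha$ past $\mathcal C$ one at a time yields
\begin{equation}\label{eq:C2}
\|\delta^\alpha\mathcal CY-\mathcal C\delta^\alpha Y\|\le C_k\tau|Y|_k\qquad(|\alpha|\le k).
\end{equation}

\emph{Step 3: coercivity.}
By \eqref{eq:hat},
\[
\hat P^{-1}Y\hat Q=(I+\tau W^*+\lambda\tau E_1)(\mathcal CY)(I+\tau W+\lambda\tau E_2),
\]
with $E_1,E_2$ bounded in every $|\cdot|_k$. Put $G=\mathsf O(I+\tau W)$. Then \eqref{eq:C1} and \eqref{eq:C2} imply
\begin{align}
|\hat P^{-1}Y\hat Q|_k&\le e^{2C_*\gamma+C_k\tau}|Y|_k,\label{eq:E1}\\
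|\hat P^{-1}Y\hat Q|_k&\le(1+C_k\tau)|Y|_k+C_kh\gamma|Y|_{k+1},\label{eq:E2}\\
\|\hat P^{-1}Y\hat Q-G^*YG\|&\le C(\lambda\tau+h\gamma)|Y|_1 .\label{eq:E3}
\end{align}
It is essential that $C_*$ does not depend on $k$.

Fix $m$. Set $Y_m=\hat P_m^{-1}\Theta_m$ and $Y_j=\hat P_j^{-1}Y_{j+1}\hat Q_j$ for $j<m$, so that $Y_0$ is the operator in parentheses in \eqref{eq:shoot}. Let $s_k=\max_j|Y_j|_k$. Since $|Y_m|_k\le C_k$, estimates \eqref{eq:E1} and \eqref{eq:E2} give
\[
s_k\le C_kn^{2C_*C_1},\qquad s_k\le C_k(1+h\Lambda s_{k+1}).
\]
Hence $s_1\le C_k\bigl(1+(h\Lambda)^kn^{2C_*C_1}\bigr)$ for every $k$. Choosing $k>2C_*C_1$ shows that $s_1\le C$.

Products of the $G_j$ and of their inverses are uniformly bounded. Also $\|Y_m-\diag\theta(\tilde\rho^m)\|\le C\lambda$. With $\mathcal G=G_{m-1}\cdots G_0$, summing \eqref{eq:E3} gives
\[
\|Y_0-\mathcal G^*\diag\theta(\tilde\rho^m)\,\mathcal G\|\le C(\lambda+h\Lambda).
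\]
Since $\tilde\rho$ is bounded away from zero, $\langle z,Y_0z\rangle\ge c\|z\|^2$ for all real edge fields $z$, provided $\lambda$ is small and $n$ is large. By \eqref{eq:shoot},
\[
\langle\chi,\mathcal P^{-1}\mathcal J\chi\rangle\ge ch^2\|\chi\|^2\qquad(\chi\in\mathbb R_0^V).
\]

By Lemma~\ref{lem:freeze}, products of at most $M$ of the matrices $P_m^{\pm1}$, $Q_m$ have norm at most $Cn^{C_*C_1}$. Thus $\mathcal J$ is invertible on $\mathbb R_0^V$, with $\|\mathcal J^{-1}\|\le Cn^{2+C_*C_1}$, and consecutive products of the $J_m$ have norm at most $Cn^{2C_*C_1}$. Solve the recursion from $y^0=0$, and cancel the resulting $\xi^M\in\mathbb R_0^V$ by choosing $\chi^0$. This gives a unique solution, with a bound by a power of $n$ independent of $r$. Passing to the maximum norm costs a factor $n^{d/2}$, and one more factor $n$ absorbs the constants.
\end{proof}

\subsection{The nonlinear problem}

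\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $r=2a+3$ in Lemma~\ref{lem:strang}, and write $(\rho^m,u^m)=(\tilde\rho^m+\xi^m,\tilde u^m+\tau\chi^m)$. Then \eqref{eq:scheme} becomes
\[
y^{m+1}=J_my^m+\tau\bigl(f^m+\mathcal N_m(y^m)\bigr),\qquad \xi^0=\xi^M=0 ,
\]
where $\|f^m\|_\infty\le Ch^r$. The first components of $f^m$ and $\mathcal N_m$ have mean zero, and $\mathcal N_m(0)=0$. The map $\Phi$ is affine in $\rho$, and the increment of $z$ is $\tau D\chi$. Hence, in the maximum norm, $\mathcal N_m$ has Lipschitz constant at most $Cs$ on a ball of radius $s\le1$ about zero.

Take $s=n^{-a-2}$. For large $n$ we have $n^a(Ch^r+Cs^2)\le s$ and $Cn^as\le\frac12$. Proposition~\ref{prop:linear} and the contraction principle give a solution with $\max_m\|y^m\|_\infty\le s$. The velocity correction is $hD\chi$, so the error bound and positivity follow from Lemma~\ref{lem:strang}.

A vector in the kernel of the reduced Jacobian lifts to a solution $\dot y$ of the problem in Proposition~\ref{prop:linear} with right side $\mathcal N_m'(y^m)\dot y^m$. Since $Cn^as\le\frac12$, it vanishes.
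\end{proof}

\begin{corollary}\label{cor:iff}
Let $M=M(n)$ satisfy $\tau=o(h)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda=O(\log n)$.
\item[(ii)] For all smooth data, \eqref{eq:scheme} has solutions for all large $n$ whose densities and velocities converge uniformly to $\bar\rho$ and $\bar v$.
\item[(iii)] For all smooth data there is $L$ such that \eqref{eq:scheme} has an $L$-bounded solution for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then $q<\infty$, and there are $n_1<n_2<\cdots$ with $\Lambda(n_j)\ge j^2\log(n_j+2)$. Put $g(n)=j\log(n+2)$ for $n_j\le n<n_{j+1}$, and $g(n)=\log(n+2)$ for $n<n_1$. Then $\Lambda(n_j)/g(n_j)\to\infty$, so the data of Theorem~\ref{thm:lower} violate (iii).
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:methods} lists the condition of Corollary~\ref{cor:iff} for standard methods.

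\begin{table}[ht]
\centering
\caption{Necessary and sufficient restrictions among step sizes $\tau=o(h)$.}
\label{tab:methods}
\begin{tabular}{lll}
\toprule
Method & Leading term of $|R(iy)|^2-1$ & Restriction\\
\midrule
Left-rectangle rule & $y^2$ & $\tau\lesssim h^2|\log h|$\\
Right-rectangle rule & $-y^2$ & $\tau\lesssim h^2|\log h|$\\
Heun (SSP, order two) & $y^4/4$ & $\tau\lesssim h^{4/3}|\log h|^{1/3}$\\
Three-stage SSP, order three & $-y^4/12$ & $\tau\lesssim h^{4/3}|\log h|^{1/3}$\\
Classical fourth order & $-y^6/72$ & $\tau\lesssim h^{6/5}|\log h|^{1/5}$\\
Trapezoidal rule, Gauss methods & none & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[A fixed ratio $\tau/h$]
Let $q<\infty$. This holds for every explicit method, since its stability function is a nonconstant polynomial. Take $g(n)=1+n/\log(n+2)$, so that the random series in \eqref{eq:random} belong to every Gevrey class of index greater than one. If $\tau/h$ is bounded below, then $\Lambda\ge cn$. For almost every pair and every $L$, there is thus no $L$-bounded solution on fine lattices at any sufficiently small fixed ratio $\tau/h$. If instead $q=\infty$, Theorem~\ref{thm:upper} gives the error $O(h^2)$ whenever $\tau\le\lambda_0h$. So a CFL condition with a constant depending on the data suffices exactly when $|R(iy)|\equiv1$. The trapezoidal rule achieves this with the same unknowns as the scheme of \cite{CCDZ}.
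\end{example}

\begin{example}[The benchmark of \cite{CCDZ}]
For $\mu=1+\sin(2\pi x)/32$ and $\nu=1$ we have $\|\bar v\|_\infty=1/(64\pi)$. The finest run in \cite{CCDZ} uses $h=1/128$ and $\tau=1/64$. With frozen coefficients, the left-rectangle rule amplifies a Fourier mode by at most $\exp(\frac12\Lambda\|\bar v\|_\infty^2)<1.004$ over the whole time interval. Our asymptotic results are therefore consistent with the good accuracy reported there.
\end{example}

\section{Conclusion}

On periodic lattices with the arithmetic mean, and for small $\tau/h$, the quantity $\tau^{2q-1}h^{-2q}$ decides whether a Runge--Kutta discretization of the geodesic equations has bounded roots with nonnegative density for all smooth data. Raising the order of an explicit method can relax the restriction, but never to a CFL condition. Methods with $|R(iy)|\equiv1$ need only a small ratio $\tau/h$.

The lower bound does not exclude roots whose density changes sign or whose size diverges with $n$. We have not treated the upwind weight, for which \cite{CCDZ} proves nonnegativity under a CFL condition, or nonlinear means. It also remains open whether analytic data always admit convergent solutions for an explicit method at a small fixed ratio $\tau/h$.

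\appendix

\section{Approximate solutions of high order}\label{app:strang}

\begin{proof}[Proof of Lemma~\ref{lem:strang}]
We adapt Strang's construction \cite{Str} to the boundary value problem. Consider first the linearization of \eqref{eq:cont},
\begin{equation}\label{eq:lin}
\partial_t\xi+\dv(\xi\bar v+\bar\rho\nabla\phi)=f_1,\qquad \partial_t\phi+\bar v\cdot\nabla\phi=f_2,\qquad \xi(0)=\xi(1)=0,
\end{equation}
with smooth right sides and $\int f_1(t,x)\,dx=0$ for all $t$. We claim that it has a smooth solution. Solving the two transport equations from zero initial values reduces the claim to the case $f_1=f_2=0$, with $\xi(0)=0$ and $\xi(1)$ a prescribed smooth function of mean zero. In that case $\phi(t)\circ X_t=\phi(0)$. Changing variables by $X_t$ in the first equation and integrating in time gives
\[
(\xi(1)\circ X_1)\det\nabla X_1=-\dv\Bigl(\mu\int_0^1(I+t\nabla^2\psi)^{-2}\,dt\ \nabla\phi(0)\Bigr).
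\]
This is a uniformly elliptic equation for $\phi(0)$, and its left side has mean zero. The claim follows.

Apply the right side of \eqref{eq:ode} to smooth functions on $\T^d$. The result has a Taylor expansion in even powers of $h$, whose leading term gives \eqref{eq:cont}. Solving the stage equations formally in powers of $\tau$, we expand the one-step defect in the variables $(\rho,S)$, divided by $\tau$, as a formal series in $h^2$ and $\tau$. Its density component has zero integral whenever $\int\rho(t)\,dx$ is constant in $t$. Insert the ansatz
\[
(\bar\rho,\bar S)+\sum_{j+k\ge1}h^{2j}\tau^k(\xi_{jk},\phi_{jk}).
\]
The coefficient of $h^{2j}\tau^k$ vanishes if $(\xi_{jk},\phi_{jk})$ solves \eqref{eq:lin} with smooth right sides determined by the terms of lower total degree. Inductively, all earlier $\xi$'s have mean zero, so $f_1$ has mean zero, \eqref{eq:lin} is solvable, and $\xi_{jk}$ has mean zero. If $p=2$, the method has order at least two, so we may take $(\xi_{01},\phi_{01})=0$.

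Truncate the ansatz and the formal stage values at a sufficiently high degree. The truncated stages satisfy \eqref{eq:stages} up to $O(\tau^{r+2})$ in the maximum norm. Since \eqref{eq:stages} is a contraction for small $\lambda$, they are within $O(\tau^{r+2})$ of the true stages. As $\tau\le h$, Taylor's theorem gives defects $O(\tau h^r)$ in $\rho$ and $O(\tau^2h^r)$ in $u=\tau h^{-2}S$.

Finally, add to $\tilde\rho(t)$ the constant that makes its mean over $V$ equal to one. The grid mean of a smooth periodic function differs from its integral by $O(h^k)$ for every $k$. Hence this constant and its time derivatives are $O(h^k)$ for every $k$, and all the estimates persist. Now $\tilde\rho^0=\mu_n$ and $\tilde\rho^M=\nu_n$. The density defect has mean zero because $\Phi$ preserves the mean.
\end{proof}

\end{document}
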